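# Representation Limits of Attributed Edge-Exchangeable Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph frequency models are the standard edge-exchangeable generators of sparse scale-free graphs. It has not been known which correlations between the attributes of adjacent nodes they can represent. We answer this question for any number of attribute values. For every sequence of node weights and every assignment of attributes, the $\phi$-coefficient of the growing graph has lower limit at most zero, so homophily is never representable. We also list all possible limits of the contingency table. When the average degree diverges, the only limit is independence, even for attributes chosen with knowledge of the entire future of the graph. At a single size the opposite holds. Under the usual power-law priors every contingency table can be matched, and we find the extreme correlations and the modularity with sharp constants. Between these regimes, a correlated table can be held from time $T$ to time $T^\Lambda$ exactly when $\Lambda<2$.

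## 1 Introduction

Many real networks are sparse, have heavy-tailed degrees, and show *homophily*: adjacent nodes tend to share attributes [15]. Edge-exchangeable models were introduced to capture the first two properties in a graph that grows consistently over time [4, 7]. Their main examples are the *graph frequency* (GF) models, in which nodes $i$ and $j$ interact at a rate $w_iw_j$. A common way to add the third property is to couple attributes to a structural model while keeping its graph distribution [16].

Robles-Granda, Tsai and Koyejo [17] asked when such a model can *represent* an attributed graph. They require that the mean square contingency coefficient $\phi$ of the sampled graphs converge to that of the data, and that edge exchangeability be preserved. For the GF model they explored the maximum correlation by simulation. They left attributes with more than two values open.

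We solve this problem for the whole GF class. The answer depends on whether a node keeps its attribute as the graph grows. Our contributions are as follows: we (1) prove that no GF model sustains homophily, and classify the representable tables; (2) prove that power-law GF models nevertheless fit every table at any one large size; (3) determine how long such a fit can last; and (4) derive the null distribution of $\phi$, which is not the classical one.

### 1.1 Problem Description

Let $(G_t)_{t>0}$ be an increasing family of finite simple graphs with nodes in $\mathbb N$. An *attribute vector* is a map $x:\mathbb N\to\{1,\dots,q\}$. Let $e_t(a,b)$ count the ordered pairs $(i,j)$ that are adjacent in $G_t$ and have $x_i=a$, $x_j=b$. For a matrix $N$, write $|N|$ for the sum of the absolute values of its entries. The *contingency table* of the attributed graph is $M_t=M_t(x)=e_t/|e_t|$.

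In general, a *table* is a symmetric nonnegative matrix $M$ with $|M|=1$. Its *shares* are $p=M\mathbf 1$, and we put
$$Q(M)=\operatorname{tr}M-\|p\|_2^2,\qquad \phi(M)=\frac{Q(M)}{1-\|p\|_2^2}.$$
For $q=2$, $\phi$ is the coefficient used in [17]. For general $q$ it is Newman's assortativity [15]. The quantity $Q$ is the modularity of the partition defined by $x$.

**Definition 1 (Representation).** A table $M$ is *representable* if one attribute vector $x$ gives $M_t(x)\to M$ almost surely. It is *attainable* if $M_t(x^t)\to M$ almost surely for attribute vectors $x^t$ that may depend on $t$.

**Problem 1 (Representable tables).** Find the representable tables, the attainable tables, and the extreme values of $\phi$.

## 2 Preliminaries

**Graph frequency models.** Fix weights $1\ge w_1\ge w_2\ge\dots>0$ with $\sum_i w_i<\infty$. Fix a concave distribution function $f$ on $[0,\infty)$ with $f(0)=0$ and $f'(0)=1$. Then $f(1)\min(1,y)\le f(y)\le\min(1,y)$.

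**Assumption 1** *(Frequency structure).* There are independent variables $\tau_{ij}$, $i<j$, with distribution function $f$. The edge $\{i,j\}$ belongs to $G_t$ when $\tau_{ij}\le tw_iw_j$. Isolated nodes are omitted.

**Assumption 2** *(Attributes are drawn once).* The weights and attributes may have any joint distribution, independent of $(\tau_{ij})$. We condition on them throughout.

For $f(y)=1-e^{-y}$ this is the rank-one edge-exchangeable model of [7, 10] in continuous time, with loops removed and repeated edges merged. Assumption 2 is our formalization of the exchangeability preservation required in [17]; Theorem 1(c) dispenses with it. The choices $f(y)=\min(1,y)$ and $f(y)=y/(1+y)$ give Chung–Lu graphs and the $\beta$-model.

In the discrete model of [4], used in [17], the edge probability after $t$ rounds is $1-(1-w_iw_j)^t$. This is within a factor $1+1/t$ of $1-e^{-tw_iw_j}$. Our proofs use only independence across pairs, monotonicity in $t$, and the edge probabilities up to such a factor. They therefore cover that model too.

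**Observation 1** *(Homophily is a convex condition).* For a symmetric nonnegative matrix $N$, define
$$\operatorname{cut}(N)=\sum_{a\ne b}N_{ab},\qquad \operatorname{div}(N)=|N|-\frac{\|N\mathbf 1\|_2^2}{|N|}.$$
Then $1-\phi(N/|N|)=\operatorname{cut}(N)/\operatorname{div}(N)$. The function $\operatorname{div}$ is nonnegative, concave and homogeneous, hence superadditive and increasing. For $0\le\rho\le1$, the inequality $\operatorname{cut}\le(1-\rho)\operatorname{div}$ is therefore preserved by sums and integrals.

**Observation 2** *(Mean tables).* Put
$$E_t(a,b)=\sum_{x_i=a,\ x_j=b}f(tw_iw_j),\qquad V(t)=\sum_i f(tw_i).$$
The expected number of nodes is of order $V(t)$, so $|E_t|/V(t)$ measures the average degree. The matrix $E_t$ differs from $\mathbb E e_t$ only by the terms $i=j$. These are negligible, because $|E_t|\to\infty$ and
$$\Big(\sum_i f(tw_i^2)\Big)^2\le\sum_{i,j}\min(1,tw_iw_j)\le |E_t|/f(1).$$

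## 3 Main Results – Representable and Attainable Tables

**Notation for theorems and lemmas.** Let $\zeta(\beta)=\sum_iw_i^\beta$ and $\alpha=\inf\{\beta>0:\zeta(\beta)<\infty\}$. We call the weights *diffuse* if $\zeta(\alpha)=\infty$, which forces $\alpha<1$. Otherwise we call them *condensed*, which forces $\alpha>0$. We write
$$L=\log t,\qquad s_i=\log(1/w_i),\qquad m_i=w_i^\alpha,\qquad n(y)=\#\{i:w_i\ge1/y\},$$
and call $s_i$ the *scale* of node $i$. The weights follow a *power law* if $n(y)\sim cy^\alpha$ with $c>0$ and $0<\alpha<1$. Such weights are diffuse.

Let $\gamma_\beta=\int_0^\infty f(y)y^{-\beta-1}dy$ for $0<\beta<1$. When $0<\alpha<1$, let $Y$ have density
$$k(y)=e^{-\alpha y}f(e^y)/\gamma_\alpha .$$
This density has exponential tails, and $\log k$ is 1-Lipschitz. Let $y_0$ be the median of $Y$ and put $\kappa=\mathbb E|Y-y_0|$.

Our main theorem needs no regularity of the weights.

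**Theorem 1 (No Sustained Homophily).** *Consider any GF model and any attribute vector that takes each of $q\ge2$ values.*

*(a) Almost surely, $\liminf_{t\to\infty}\phi(M_t)\le0$.*

*(b) Suppose $M_t\to M$. For diffuse weights, $M=pp^\top$. For condensed weights,*
$$M=\tfrac12(hv^\top+vh^\top),\qquad h_a=\frac1{\zeta(\alpha)}\sum_{x_i=a}m_i, \tag{1}$$
*for some probability vector $v$. Conversely, for all probability vectors $h$ and $v$ with $h$ strictly positive, some GF model represents $\frac12(hv^\top+vh^\top)$.*

*(c) Suppose $|E_t|/V(t)\to\infty$. Then almost surely the following holds for all attribute vectors simultaneously: $\liminf Q(M_t)\le0$, and if $M_t$ converges, its limit is a product $pp^\top$.*

*Remark 1.* The table (1) has $Q=-\|h-v\|_2^2/4$. It describes hubs with attribute distribution $h$ that choose partners independently from $v$. For binary attributes, the representable values of $\phi$ over the whole class are exactly $(-1,0]$.

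*Remark 2.* Part (c) allows the attributes to depend on every past and future edge. It thus covers any sampling or rejection scheme that keeps the law of the graph process. Its hypothesis holds for all power laws.

The next theorem shows that a single snapshot reveals nothing of this obstruction.

**Theorem 2 (Correlation at a Fixed Size).**

*(a) Let $n(y)$ be regularly varying with index $\alpha\in(0,1)$. Every table, for every $q$, is attainable if and only if the weights are diffuse. In that case the attributes of all but a vanishing fraction of the nodes can be prescribed arbitrarily.*

*(b) For power-law weights the following hold almost surely. Binary attribute vectors whose shares tend to $(p,1-p)$, with $0<p<1$, satisfy*
$$\phi(M_t)\le1-\frac{\kappa+o(1)}{p(1-p)\log t},$$
*and some such vectors give equality. Moreover,*
$$\min_{x\ \mathrm{binary}}\phi(M_t)=-1+\frac{2\kappa+o(1)}{\log t},\qquad \max_{q,\,x}Q(M_t)=1-\sqrt{\frac{8\kappa+o(1)}{\log t}}.$$

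*Remark 3.* The modularity tends to one although the model has no planted communities and its average degree diverges. The reason is that a typical edge joins scales $s$ and $L-s+O(1)$, so the graph is essentially one-dimensional.

*Remark 4.* Under a power law, any fixed finite set of nodes carries a vanishing share of the edges. We can therefore glue the vectors of Theorem 2(a) along a sparse sequence of times. This gives one attribute vector whose tables accumulate at every $q\times q$ table. The lower limit in Theorem 1(a) thus cannot be replaced by an upper limit.

The third theorem connects the two regimes. Its attribute vectors $x^T$ may depend on $T$ and on the graphs, but they stay fixed during the time window.

**Theorem 3 (Lifetime of a Fit).** *For power-law weights the following hold almost surely, as $T\to\infty$.*

*(a) Let $\Phi$ be a continuous table-valued function on a nondegenerate compact interval $I\subset(0,\infty)$. There are $x^T$ with $M_{T^\lambda}(x^T)\to\Phi(\lambda)$ uniformly on $I$ if and only if*
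$$\Phi(\lambda)=\frac1\lambda\int_0^\lambda u(\sigma)\,u(\lambda-\sigma)^\top d\sigma \tag{2}$$
*for a measurable function $u$ with values in the probability vectors.*

*(b) Say that $M$ is held up to $\Lambda>1$ if this occurs with $\Phi\equiv M$ on $[1,\Lambda]$. If $\Lambda\ge2$, only product tables can be held. If $\Lambda<2$, every binary table with given positive shares and sufficiently small $|\phi|$ can be held.*

*(c) If $\Lambda\ge2$ and $Q(M_t(x^T))\ge\rho$ throughout $[T,T^\Lambda]$ for arbitrarily large $T$, then $\rho\le C(\log\Lambda/\Lambda)^2$ for an absolute constant $C$.*

*Remark 5.* In (2) the shares satisfy $u=(\lambda p(\lambda))'$. The history of the shares therefore determines the entire table, with no free parameter left for homophily.

Theorems 2 and 3 are proved in the Appendix.

### 3.1 Proof of Theorem 1

At a fixed time the two ends of an edge are strongly dependent. The idea is to average over time so that they become independent, and then use Observation 1. We need two lemmas.

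**Lemma 1 (Averaging over Time).**

*(a) For $\alpha<\beta<1$, put $z_a=\sum_{x_i=a}w_i^\beta$. Then*
$$N_\beta:=\int_0^\infty E_t\,t^{-\beta-1}dt=\gamma_\beta\,zz^\top.$$

*(b) For condensed weights there are a probability vector $v$ and measures $\psi_n$ on $[n,\infty)$ such that*
$$\int E_t\,d\psi_n\to\tfrac12(hv^\top+vh^\top),\qquad \int V\,d\psi_n\to\frac1{2\zeta(\alpha)}.$$

Part (a) follows by substituting $y=tw_iw_j$ in each term. It says nothing about large times when $\zeta(\alpha)<\infty$. Part (b), proved in the Appendix, handles that case by tilting slightly beyond the exponent $\alpha$ and truncating the tilt.

**Lemma 2 (Concentration).**

*(a) For fixed $x$, almost surely $e_t(a,b)\sim E_t(a,b)$ for $a\neq b$, $e_t(a,a)\le(1+o(1))E_t(a,a)$, and $M_t-E_t/|E_t|\to0$.*

*(b) If $|E_t|/V(t)\to\infty$, the last convergence is almost surely uniform in $x$, for each $q$.*

The proof is in the Appendix.

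*Proof of Theorem 1.* We first show that there are no $\rho\in(0,1)$ and $t_0$ with
$$\operatorname{cut}(E_t)\le(1-\rho)\operatorname{div}(E_t)\qquad\text{for all }t\ge t_0. \tag{3}$$

Suppose the weights are diffuse. Since $|E_t|\le\zeta(1)^2t$ and $\alpha<1$, the part of $N_\beta$ coming from $t\le t_0$ stays bounded as $\beta\downarrow\alpha$. By Observation 1, (3) gives
$$\operatorname{cut}(N_\beta)\le O(1)+(1-\rho)\operatorname{div}(N_\beta).$$
By Lemma 1(a), $\operatorname{cut}(N_\beta)=\operatorname{div}(N_\beta)$, so this quantity stays bounded. But it equals $\gamma_\beta\sum_{a\ne b}z_az_b$. Some $z_a$ tends to infinity, while $\gamma_\beta$ and all the $z_b$ are bounded below. This is a contradiction.

Suppose the weights are condensed. Integrating (3) against $\psi_n$ shows that the table (1) satisfies the same inequality. Its shares are at least $h/2$, so its $\operatorname{div}$ is positive. Hence it has $Q=\operatorname{div}-\operatorname{cut}>0$. This contradicts $Q=-\|h-v\|_2^2/4$.

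By Lemma 2(a) and the monotonicity of $\operatorname{div}$,
$$1-\phi(M_t)\ge(1-o(1))\,\frac{\operatorname{cut}(E_t)}{\operatorname{div}(E_t)}.$$
Since (3) fails for every $\rho$ and $t_0$, this proves (a).

If $M_t\to M$, then $E_t/|E_t|\to M$. For diffuse weights, $|N_\beta|\to\infty$ as $\beta\downarrow\alpha$, while bounded times contribute $O(1)$. So the product tables $N_\beta/|N_\beta|$ converge to $M$. For condensed weights, Lemma 1(b) gives (1). The example for the converse in (b) is in the Appendix.

Under the hypothesis of (c), the weights are diffuse. Indeed, for condensed weights Lemma 1(b) gives $\liminf|E_t|/V(t)\le2\zeta(\alpha)$. Our conclusions about $E_t/|E_t|$ are deterministic and hold for every nonconstant $x$, after unused values are discarded. Lemma 2(b) transfers them to $M_t$ for all $x$ at once. Constant $x$ is trivial. $\square$

## 4 Evaluation of Models

### 4.1 Goodness-of-Fit with Independent Attributes

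For a table built from independent observations, one compares the sample size times $\phi^2$ with a $\chi^2_1$ distribution. In a GF graph both this rate and this distribution are wrong.

**Theorem 4 (Null Distribution).** *Take power-law weights and i.i.d. Bernoulli$(p)$ attributes $X_i$, $0<p<1$, independent of the graphs. Put $\sigma_i=(X_i-p)/\sqrt{p(1-p)}$. Then, in probability,*
$$(\log t)^2\,\phi(M_t)\longrightarrow-\Big(\frac1{c\alpha}\sum_i\sigma_iw_i^\alpha\Big)^2 .$$

The proof is in the Appendix. The series has no atoms, by Lévy's continuity criterion for sums of independent variables. So independent attributes look heterophilous, and the classical test rejects the true model with probability tending to one.

### 4.2 Models in Common Use

The three-parameter beta process of [4, 17] has Lévy intensity asymptotic to a multiple of $w^{-1-\alpha}$ at zero. For $0<\alpha<1$, its weights almost surely follow a power law. The same holds for the Pitman–Yor weights of the Hollywood model [7], with a random $c$ [9]. All four theorems apply to these models.

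The simulations of [17] use $\alpha=1/2$, for which $\kappa\approx2.2$. Theorem 2 shows that the maximum correlation in this model tends to one, but only at a logarithmic rate. A ceiling seen after a few thousand rounds is therefore a finite-size effect.

For model checking, matching the table of one large snapshot is no evidence for a GF model whose attributes may depend on the weights. In contrast, a non-product table that is stable from time $\sqrt t$ to time $t$ is asymptotically incompatible with every power-law GF model.

## 5 Related Work

The representation problem comes from [17], and the coupling of attributes to a structural model from [16]. Cinelli et al. [6] bound the assortativity of binary attributes on a given graph or degree sequence. Those bounds concern a single graph and do not address growth.

The closest work on the graphs themselves is by Janson [10]. He found the orders of the node and edge counts of rank-one models with power-law weights, and studied their graph limits. Related models with infinite-mean weights are studied in [2], and log-periodic eigenvectors were found for them in [5]. Theorem 2 contrasts with Erdős–Rényi graphs, whose modularity vanishes when the average degree diverges [13]. For preferential attachment, see [14]. Negative *degree* correlations in scale-free graphs are studied in [12], whereas Theorem 1 concerns arbitrary fixed attributes.

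Lemma 1(a) is the standard Mellin transform of a harmonic sum. The tilt in Lemma 1(b) adapts the method of Rudin [18] and of Foss and Korshunov [8] for lower limits of convolution tails. Lemma 4 is an elementary case of the nonlocal interface problems studied in [1].

## 6 Discussion and Conclusion

A GF model cannot keep both its graph distribution and a positive attribute correlation as it grows. Under power laws it can imitate any correlation at one size, but it cannot hold a correlated table until the time has been squared.

To represent homophily one has to leave the class, for example by using rates $w_iw_jB_{x_ix_j}$, in the spirit of block edge-exchangeable models [11]. Take power-law weights and i.i.d. attributes with law $\pi$. Since $|E_{bt}|\sim b^\alpha|E_t|$, the limiting table is proportional to $\pi_a\pi_bB_{ab}^\alpha$, so every positive table occurs.

Two questions remain open. We have no explicit lifetime bound for arbitrary weights. We also do not know the largest correlation that can be held up to a given $\Lambda<2$.

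## 7 Appendix

### 7.1 Additional Details of the Proof of Theorem 1

*Proof of Lemma 1(b).* Write $\zeta=\zeta(\alpha)$ and fix $\delta>0$. For $0<\varepsilon<\alpha$ put
$$g(s)=\exp\big(\min(\varepsilon\max(s,0),\,r)\big)-1,\qquad g_i=g(s_i).$$
Choose $r$ so that $\sum_im_ig_i=\delta$. This is possible because the sum is continuous in $r$, vanishes at $r=0$, and tends to $\zeta(\alpha-\varepsilon)-\zeta=\infty$. Below, $o(1)$ refers to $\varepsilon\to0$. In this limit $g$ and $g'$ tend to zero locally uniformly.

If $\alpha<1$, let $\psi(dt)=\gamma_\alpha^{-1}g(\log t)\,t^{-\alpha-1}dt$. If $\alpha=1$, let $\psi(dt)=g'(\log t)\,t^{-2}dt$ and define $Y$ by $\Pr(Y>y)=e^{-y}f(e^y)$. This is a tail function because $f$ is concave with $f'(0)=1$. In both cases, a change of variables gives
$$\int f(te^{-s})\,\psi(dt)=e^{-\alpha s}\,\mathbb E\,g(s+Y).$$

The function $\log(1+g)$ is increasing and $\varepsilon$-Lipschitz, and $Y$ has an exponential upper tail. Hence, uniformly in $s$,
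$$|\mathbb Eg(s+Y)-g(s)|\le(1+g(s))\,\mathbb E|e^{\varepsilon Y}-1|=o(1)(1+g(s)).$$
Also $1+g(s_i+s_j)\le(1+g_i)(1+g_j)$. Summing gives
$$\int V\,d\psi=\delta+o(1),\qquad \int E_t(a,b)\,d\psi=\sum_{x_i=a,\,x_j=b}m_im_j\,g(s_i+s_j)+o(1).$$

The same inequality and the monotonicity of $g$ give
$$-\min(g_i,g_j)\le g(s_i+s_j)-g_i-g_j\le g_ig_j .$$
Summed against $m_im_j$, the right side is $\delta^2$. For every $R$, the left side sums in absolute value to at most $\zeta^2g(R)+\delta\sum_{s_j>R}m_j$, so its sum is $o(1)$.

Put $v_a=\delta^{-1}\sum_{x_i=a}m_ig_i$. We have shown that
$$\Big|\frac1{2\delta\zeta}\int E_t\,d\psi-\tfrac12(hv^\top+vh^\top)\Big|\le\frac{\delta}{2\zeta}+o(1).$$
Since $\psi([0,n])=o(1)$, we may restrict $\psi$ to $[n,\infty)$. Take $\delta=1/n$, take $\varepsilon$ small enough, and divide $\psi$ by $2\delta\zeta$. Finally, pass to a subsequence along which $v$ converges. $\square$

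*Proof of Lemma 2.* (a) Fix a nonempty set of node pairs. The number of its edges in $G_t$ increases with $t$, has a continuous mean, and has variance at most its mean.

If the set is infinite, apply Chebyshev's inequality and Borel–Cantelli at the times when the mean equals $n^2$, and interpolate by monotonicity. If it is finite, the count and its mean both converge to its size. In both cases their ratio tends to one. Observation 2 completes the proof.

(b) Let $Z_t=\sup_x|e_t-\mathbb Ee_t|$. By symmetrization, $\mathbb EZ_t$ is at most twice the expected supremum of $|e_t|$ computed with independent random signs on the edges.

A graph with $\nu$ nodes and $\mu$ edges has $q^\nu$ attribute assignments. Hoeffding's inequality bounds its expected signed supremum by $O(\sqrt{\nu\mu})$. By Cauchy–Schwarz,
$$\mathbb EZ_t=O\big(\sqrt{V(t)|E_t|}\big)=o(|E_t|).$$
One edge changes $Z_t$ by at most 2, so the Efron–Stein inequality gives $\operatorname{Var}Z_t=O(|E_t|)$. Hence $Z_t=o(|E_t|)$ almost surely at the times when $|E_t|=n^2$. Between consecutive such times only $o(n^2)$ edges arrive, by (a). $\square$

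*Proof of the converse in Theorem 1(b).* Take weights with $n(y)\sim y^{1/2}/\log^2y$. They are condensed, with $\alpha=1/2$. Assign attributes with asymptotic frequencies $v$. Then add finitely many nodes so that the vector $z_a=\sum_{x_i=a}m_i$ is proportional to $h$.

By regular variation [3, §1.5], $V(t)$ is asymptotic to a multiple of $t^{1/2}/\log^2t$, and the nodes with attribute $b$ contribute $(v_b+o(1))V(t)$ to it. In particular, $V(tw_i)\le Cm_iV(t)$ whenever $s_i\le2L/3$.

By dominated convergence, the pairs with $s_i\le L/3$ contribute $(z_av_b+o(1))V(t)$ to $E_t(a,b)$. The pairs with $s_j\le L/3$ contribute $(v_az_b+o(1))V(t)$. The overlap and the remaining pairs are negligible:

- Pairs with both scales at most $L/3$ contribute at most $n(t^{1/3})^2=O(t^{1/3})$.
- Pairs with a scale in $(L/3,2L/3]$ contribute at most $2CV(t)\sum_{s_i>L/3}m_i=o(V(t))$.
- Pairs with both scales above $2L/3$ contribute at most $t(\sum_{s_i>2L/3}w_i)^2=O(t^{1/3})$.

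Thus $E_t/|E_t|\to\frac12(hv^\top+vh^\top)$, and Lemma 2(a) applies. $\square$

### 7.2 Proof of Theorem 2

*Proof of part (a).* Suppose the weights are condensed. Give node 1 an attribute of its own. Lemmas 1(b) and 2(a) show that its share has upper limit at least $m_1/(2\zeta(\alpha))$. So tables with uniform shares are not attainable when $q>2\zeta(\alpha)/m_1$.

Now suppose the weights are diffuse. By Karamata's theorem and Potter's bounds [3, §1.5], $V(t)$ is asymptotic to a multiple of $n(t)$. Fatou's lemma then gives
$$\frac{|E_t|}{V(t)}=\sum_i\frac{V(tw_i)}{V(t)}\to\infty,$$
so Lemma 2(b) applies. Draw $(i,j)$ with probability proportional to $f(tw_iw_j)$, and let $S=s_i$, $S'=s_j$. We need two facts about this exchangeable pair.

First, $S+S'-L$ is tight. For fixed $R$, the bound $V(y)\le\zeta(1)y$ gives
$$\Pr(S>L-R)=O\big(V(t)/|E_t|\big)\to0. \tag{4}$$
Given $i$, as $tw_i\to\infty$, Karamata's theorem bounds the conditional probability of $|S+S'-L|>R$ by $O(e^{-\alpha R}+e^{-(1-\alpha)R})+o(1)$.

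Second, $S$ is spread out. Let $\mu=\sum_im_i\delta_{s_i}$. For fixed $R\ge1$, regular variation of $V$ gives
$$\Pr(S\in[s,s+1])\le(1+o(1))\frac{\mu[s,s+1]}{\mu[s,s+R]}$$
uniformly in $0\le s\le2L/3$. The supremum of this ratio over $s$ tends to zero as $R\to\infty$. Indeed, the ratio decreases in $R$ and tends to $1/R$ as $s\to\infty$, while for bounded $s$ we use that $\mu$ has infinite mass. By tightness and exchangeability, $U=|S-L/2|$ therefore puts mass $o(1)$ on every unit interval, uniformly.

Given a table $M$, split $[0,\infty)$ into $q^2$ intervals $I_{ab}$ with $\Pr(U\in I_{ab})\to M_{ab}$. If $|s_i-L/2|\in I_{ab}$, give node $i$ attribute $a$ when $s_i\le L/2$ and attribute $b$ otherwise. With probability tending to one, $S$ and $S'$ lie on opposite sides of $L/2$ and select the same interval. By exchangeability, $E_t/|E_t|\to\frac12(M+M^\top)=M$.

By (4), the attributes at scales above $L-R$ do not affect this limit if $R\to\infty$ slowly. The other nodes number $n(te^{-R})=o(V(t))$, whereas node 1 alone has of order $V(t)$ neighbors. $\square$

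From now on the weights follow a power law. Give node $i$ the interval
$$J_i=\big[\alpha^{-1}\log(i/c),\ \alpha^{-1}\log((i+1)/c)\big).$$
Write $x(s)=x_i$ for $s\in J_i$, and $x(s)=x_1$ to the left of $J_1$. Put $K=\gamma_\alpha c^2\alpha^2$.

**Lemma 3 (Continuum Form).** *We have*
$$f(tw_iw_j)=\theta_{ij}(t)\,Kt^\alpha\int_{J_i}\int_{J_j}k(L-s-s')\,ds'\,ds, \tag{5}$$
*where $\theta_{ij}(t)$ is bounded and tends to 1 as $\min(i,j)\to\infty$, uniformly in $t$. Consequently $|E_t|\sim Kt^\alpha L$. Almost surely, uniformly in $x$ for each $q$,*
$$M_t(a,b)=\frac1L\int_0^L\Pr\big(x(s)=a,\ x(L-s-Y)=b\big)\,ds+o(1), \tag{6}$$
*where the probability is over $Y$.*

*Proof.* By the definition of $k$,
$$f(tw_iw_j)=\gamma_\alpha t^\alpha m_im_j\,k(L-s_i-s_j).$$
The power law gives $m_i\sim c/i\sim c\alpha|J_i|$ and $\sup_{s\in J_i}|s-s_i|\to0$. Since $\log k$ is Lipschitz, (5) follows.

The sum of all the double integrals is $L+O(1)$, and each fixed node contributes $O(1)$ to it. This gives the asymptotics of $|E_t|$, and (6) for $E_t/|E_t|$. Lemma 2(b) transfers (6) to $M_t$. $\square$

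The next lemma shows that each change of attribute along the scale axis costs $\kappa$.

**Lemma 4 (Cost of an Interface).** *For each $\eta\in(0,1)$ there are $R\ge1$ and $\theta>0$ with the following property. Let $x,x'$ be measurable maps from $\mathbb R$ to a finite set, and let $d(s)=\Pr(x(s)\ne x'(s+Y))$. Call $r$ pure of type $a$ if $x=x'=a$ on $[r-R,r+R]$ outside a set of measure at most $\eta$.*

*(i) If $\int_{r-R}^{r+R}d\le\theta$, then $r$ is pure.*

*(ii) If $r<r'$ are pure of different types, then $\int_r^{r'}d\ge\kappa-3\eta$.*

*Proof.* Choose $R$ so that $\inf_b\mathbb E[\,|Y-b|;\,|Y|\le R\,]\ge\kappa-\eta$. This is possible because the minimizer is the median of the truncated law, which tends to $y_0$.

(i) Let $k_0>0$ be the minimum of $k$ on $[-2R,2R]$. The pairs $(s,s')\in[r-R,r+R]^2$ with $x(s)\ne x'(s')$ have measure at most $\theta/k_0$. So for some value $a$ of $x$, the set where $x'\ne a$ has measure at most $\theta/(2Rk_0)$. For small $\theta$, the set where $x\neq a$ then has measure at most $\theta/(Rk_0)$. Choose $\theta$ so that these bounds sum to at most $\eta$.

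(ii) Let $A$ and $A'$ be the indicators that $x$ and $x'$ equal the type of $r'$. Put $b=\int_r^{r'}(A-A')$. For $|y|\le R$,
$$\int_r^{r'}\big(A'(s+y)-A(s)\big)\,ds=-b+\int_{r'}^{r'+y}A'-\int_r^{r+y}A'.$$
The right side is within $2\eta$ of $y-b$. Hence $x(s)\ne x'(s+y)$ on a subset of $[r,r']$ of measure at least $|y-b|-2\eta$. Average over $y=Y$. $\square$

*Proof of part (b).* It suffices to consider integer $t$. By concavity, the expected number of edges arriving in $[t,t+1]$ is at most $|E_t|/t$. By a Chernoff bound their number is almost surely $o(t^\alpha)$, so they change each table by $o(1/L)$.

By Bernstein's inequality, the number of edges in any fixed set of pairs is within $t^\alpha/L$ of its mean, except with probability $\exp(-\Omega(t^\alpha/L^3))$. We use this estimate in both directions.

*Constructions.* Let $x(s)$ be a step function of $|s-(L-y_0)/2|$ with $j$ steps. It has $2(j-1)$ breakpoints on the line, and $x(L-s-Y)=x(s+Y-y_0)$. Thus
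$$\int_{\mathbb R}\Pr\big(x(s)\ne x(L-s-Y)\big)\,ds\le2(j-1)\kappa .$$
In the examples below, the distance of the breakpoints from $0$ and $L$ tends to infinity. Rounding them to ends of the intervals $J_i$ therefore costs $o(1)$ each, and each fixed node has only $o(t^\alpha)$ expected cut edges. So (5) gives
$$\operatorname{cut}(M_t)\le(1+o(1))\,\frac{2(j-1)\kappa}L.$$

Two steps with shares $p$ and $1-p$ give the stated maximum of $\phi$. Now take $j\sim\sqrt{L/(2\kappa)}$ steps that divide $[0,L]$ equally. By (5), each has share $(1+o(1))/j$, so $1-Q\le(1+o(1))\sqrt{8\kappa/L}$.

For the minimum, use different attributes on the two sides of $(L-y_0)/2$. The same calculation gives $\operatorname{tr}M_t\le(\kappa+o(1))/L$.

*Optimality.* Fix small $\varepsilon,\eta>0$. The nodes with scales in $[\varepsilon L,(1-\varepsilon)L]$ have only $\exp(O(t^{\alpha(1-\varepsilon)}L))$ partitions. The Bernstein estimate therefore holds for all these partitions at once.

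Put $x'(s)=x(L-s)$ and $H=[2\varepsilon L,(1-2\varepsilon)L]$. By (5) and the exponential tails of $Y$, uniformly in $q$ and $x$,
$$L\operatorname{cut}(M_t)\ge(1-o(1))\int_Hd-o(1). \tag{7}$$

We may assume that $\operatorname{cut}(M_t)\to0$. Tile the left half of $H$ by windows of length $2R$. By (7) and Lemma 4(i), all but $o(L)$ windows have pure centers. Let $j$ be the number of their types.

Reflection about $L/2$ preserves purity and type. Applying Lemma 4(ii) in both halves of $H$ gives
$$\int_Hd\ge2(j-1)(\kappa-3\eta).$$
Apply (6) to the union of these $j$ types. Their total share is at least $1-4\varepsilon-\eta-o(1)$.

For binary attributes with positive limiting shares this forces $j=2$, once $\varepsilon$ and $\eta$ are small. Since $1-\phi=\operatorname{cut}/(2p(1-p)+o(1))$, letting $\varepsilon,\eta\to0$ proves the bound on $\phi$.

For general $q$, Cauchy–Schwarz gives
$$1-Q=\operatorname{cut}(M_t)+\|p\|_2^2\ge(1-o(1))\Big(\frac{2(j-1)(\kappa-3\eta)}L+\frac{(1-4\varepsilon-\eta)^2}j\Big)-o(1/L).$$
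Minimize over $j$ and let $\varepsilon,\eta\to0$. This proves the modularity formula.

For the minimum, let $x'(s)$ be the attribute opposite to $x(L-s)$. Then (7) holds with $\operatorname{tr}M_t$ in place of $\operatorname{cut}(M_t)$. If $\operatorname{tr}M_t\to0$, there is a pure point in $H$, and its reflection is pure of the other type. Hence $\operatorname{tr}M_t\ge(\kappa-o(1))/L$ for all binary $x$.

Finally, a binary table with shares $(p,1-p)$ satisfies
$$\phi\ge-\frac{\min(p,1-p)}{\max(p,1-p)},\qquad 1+\phi=\frac{\operatorname{tr}M-(1-2p)^2}{2p(1-p)},\qquad |1-2p|\le\operatorname{tr}M .$$
So $\phi\to-1$ if and only if $\operatorname{tr}M\to0$, and in that case $1+\phi\sim2\operatorname{tr}M$. $\square$

### 7.3 Proof of Theorem 3

(a) Let $\ell=\log T$. Let $u^T(\sigma)$ be the indicator vector of the attribute $x^T(\sigma\ell)$ for $\sigma\ge0$, and zero for $\sigma<0$. By (6), locally uniformly in $\lambda>0$,
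$$\lambda M_{T^\lambda}=\mathbb E\int u^T(\sigma)\,u^T(\lambda-\sigma-Y/\ell)^\top d\sigma+o(1).$$
Pass to a subsequence on which $u^T$ has a weak-$*$ limit $u$. Then $u^T(\sigma)u^T(\sigma')^\top$ converges weak-$*$ on the plane. For every continuous $\chi$ with compact support in $(0,\infty)$, it follows that
$$\int\chi(\lambda)\,\lambda M_{T^\lambda}\,d\lambda\longrightarrow\iint\chi(\sigma+\sigma')\,u(\sigma)u(\sigma')^\top d\sigma\,d\sigma'. \tag{8}$$
Both sides of (2) are continuous, so (2) follows.

Conversely, by $L^1$ approximation and a diagonal argument, we may assume that $u$ is continuous. Draw the $x_i^T$ independently with laws $u(s_i/\ell)$. By (5), the mean of $E_t/|E_t|$ at $t=T^\lambda$ tends to $\Phi(\lambda)$ uniformly on $I$.

Changing $x_i^T$ changes this table by $O(V(tw_i)/|E_t|)=O(m_i/\ell)$, and $\sum_im_i^2<\infty$. By McDiarmid's inequality, a deviation of size $\varepsilon$ has probability $\exp(-\Omega(\varepsilon^2\ell^2))$.

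Take a union bound over $O(\ell/\varepsilon)$ values of $\log t$ spaced by $\varepsilon$. Between these values, the entries of $E_t$ change by a factor of at most $e^\varepsilon$. So suitable vectors $x^T$ exist, and Lemma 2(b) applies to them.

(b) Suppose $\Phi\equiv M$ on $[1,\Lambda]$, and put $g=u-p$. Taking row sums in (2) gives $\int_0^\lambda g=0$ for $\lambda\in[1,\Lambda]$. Thus $g=0$ almost everywhere on $[1,\Lambda]$, and
$$\lambda(M-pp^\top)=\int_0^\lambda g(\sigma)\,g(\lambda-\sigma)^\top d\sigma\qquad(1\le\lambda\le\Lambda).$$
If $\Lambda\ge2$, take $\lambda=2$. For almost every $\sigma$ one of the two factors vanishes, so $M=pp^\top$.

Now let $\Lambda<2$ and $r=(2-\Lambda)/4$. Choose a smooth function $F$ on $[0,1]$ that vanishes on $[0,r]$ and equals $2-y$ on $[4r,1]$. We work with finite signed measures on $[0,1]$, under convolution restricted to $[0,1]$. In this algebra, every measure supported in $[r,1]$ is nilpotent.

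For $\theta\in[0,2]$ and real $\varepsilon$, put
$$B=\delta_0-(1+\theta)\delta_r+\theta\delta_{2r},\qquad \nu=\big(B*B+\varepsilon F''(y)\,dy\big)^{1/2}.$$
The square root is defined by the binomial series around $\delta_0$, which terminates. So $\nu$ is a polynomial in $(\theta,\varepsilon)$, and $\nu=B$ when $\varepsilon=0$.

Let $A(y)=\nu([0,y])$ and $b=\mathbf 1_{[0,r)}-\theta\mathbf 1_{[r,2r)}$. Integrating $\nu*\nu$ twice gives $A*A=b*b+\varepsilon F$. Since $b*b$ vanishes on $[4r,1]$,
$$(A*A)(y)=\varepsilon(2-y)\qquad(4r\le y\le1).$$
Also $\int_0^1A=r(1-\theta)+O(\varepsilon)$. For small $\varepsilon$ of either sign, some $\theta\in[0,2]$ therefore gives $\int_0^1A=0$.

Set $g(\sigma)=A(1-\sigma)$ on $[0,1]$ and $g=0$ elsewhere. Then $g$ is bounded, $\int g=0$, and $(g*g)(\lambda)=(A*A)(2-\lambda)=\varepsilon\lambda$ on $[1,\Lambda]$. For small $\eta$, insert $u=(p+\eta g,\ 1-p-\eta g)$ in (2). The result is a constant table with shares $(p,1-p)$ and
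$$\phi=\frac{\eta^2\varepsilon}{p(1-p)}.$$
These values cover a neighborhood of zero.

(c) We may assume $\rho>0$. Take $u$ as in (8), and define $\Phi$ by (2) for all $\lambda>0$. The set $\{Q\ge\rho\}$ is closed and convex, so the weak convergence (8) gives $Q(\Phi)\ge\rho$ on $[1,\Lambda]$.

For $\beta>0$, the table $\int\Phi(\lambda)\,\beta^2\lambda e^{-\beta\lambda}d\lambda$ equals $zz^\top$, where $z=\beta\int u(\sigma)e^{-\beta\sigma}d\sigma$. It therefore has $Q=0$. The density $\beta^2\lambda e^{-\beta\lambda}$ gives mass
$$\eta\le\beta^2/2+(1+\beta\Lambda)e^{-\beta\Lambda}$$
to the complement of $[1,\Lambda]$. Since $Q$ is concave and $|Q|\le1$, we get $0\ge\rho(1-\eta)-\eta$, so $\rho\le2\eta$. Take $\beta=3\log\Lambda/\Lambda$. $\square$

### 7.4 Proof of Theorem 4

Let $a_1$, $a_2$ and $a_3$ be the averages of $\sigma_i$, $\sigma_i\sigma_j$ and $\sigma_i^2$ over the ordered edges $(i,j)$ of $G_t$. For binary attributes $\phi$ is the Pearson correlation, so
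$$\phi=\frac{a_2-a_1^2}{a_3-a_1^2}.$$
Given $G_t$, the variable $a_2$ has mean zero and variance $2/|e_t|$. Hence $L^2a_2\to0$ in probability.

Let $d_i$ be the degree of node $i$. We have $V(y)\sim c\alpha\gamma_\alpha y^\alpha$, and $V(y)\le Cy^\alpha$ for all $y>0$. So $t^{-\alpha}\mathbb Ed_i$ tends to $c\alpha\gamma_\alpha m_i$ and is at most $Cm_i$. Also,
$$t^{-2\alpha}\sum_i\operatorname{Var}d_i\le t^{-2\alpha}|E_t|\to0.$$
Since $\sum_im_i^2<\infty$ and $|e_t|\sim Kt^\alpha L$, the vector $(Ld_i/|e_t|)_i$ converges in $\ell^2$, in probability, to $(m_i/(c\alpha))_i$.

The $\sigma_i$ are orthonormal and independent of the graph. Therefore
$$La_1=\sum_i\sigma_i\frac{Ld_i}{|e_t|}\longrightarrow\frac1{c\alpha}\sum_i\sigma_im_i$$
in probability. Finally, $\sigma_i^2-1$ is a fixed multiple of $\sigma_i$, so $a_3\to1$. Substituting these limits in the formula for $\phi$ proves the theorem. $\square$
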